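# Global Optimality Conditions for Nonlinear Climbing Interception with Altitude-Dependent Acceleration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum-effort ground-to-air interception without linearizing the kinematics and without replacing the altitude-dependent acceleration bound by a function of time. The engagement is planar. The missile has constant speed and zero-order dynamics, its flight-path angle stays between an arbitrary positive minimum and the vertical, and its bound is any positive, continuous, nonincreasing function of altitude. The target follows a known path and moves neither downrange nor upward. It is shown that two extreme trajectories determine the capture envelope exactly and that the optimal command never reverses its sign. Although the problem is nonconvex, every non-reversing extremal is proved to be the unique global minimizer for its interception time. Against a constant-velocity target, it is the unique global minimizer over all interception times if the missile pulls up, or if it pushes over and an explicit angle condition holds. This condition is met whenever the missile arrives climbing at least as steeply as the target descends, and a counterexample shows that it cannot be omitted. For an exponential bound, a push-over has at most one saturated arc and a pull-up has at most two. Both numbers are attained.

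## I. Introduction

A climbing missile loses maneuverability as the air thins. Its acceleration bound is therefore a function of the state, and each command changes the bound that applies later. Engagements in which this matters often involve large turns as well. Optimal guidance theory has mostly treated bounded acceleration and nonlinear kinematics separately.

For linearized kinematics, Rusnak and Meir [1] solved the minimum-effort problem with a constant hard bound. Ben-Asher et al. [2] and Taub and Shima [3] represented the loss of maneuverability through time-dependent weights in the cost.

Nahum and Shaferman [4], whose paper is the starting point of this work, imposed a hard time-varying bound. They obtained it by fitting a polynomial to the altitude-dependent limit along a preliminary trajectory. For the resulting linear-quadratic problem, they showed that the optimal command anticipates saturation, and they gave sufficient conditions for at most two switches. Capture envelopes for the nonlinear engagement were found by simulation. Azaryahu and Shaferman [5] subsequently treated a terminal-angle requirement under a constant hard bound, again in a linear-quadratic setting.

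For nonlinear kinematics, Guelman and Shinar [6] derived the extremals of the problem with unbounded acceleration. Chen and Shima [7] showed that the unrestricted free-time minimum-effort problem has no global solution, and they solved a time-penalized version for a stationary target by finding all the zeros of a scalar function. Wang and Chen [8] parameterized the extremals for a moving target and studied their local optimality. Position-dependent curvature bounds were considered by Hérissé and Pepy [9], with path length as the cost.

At constant speed, the control effort is the bending energy of the path. Born's parameterization of a convex curve by its tangent angle gives minimality results for this energy; see Miura [10]. Miura and Wheeler [11] proved that an elastica with nonconstant monotone curvature is the unique minimizer for its length and clamped ends. These results prescribe the terminal tangent and have no curvature bound.

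This paper treats the engagement of [4] with exact kinematics and the true altitude-dependent bound, for a zero-order climbing missile and an inbound target. Its main result, Theorem 1, shows that the necessary conditions, together with a fixed sign of the command, are sufficient for global optimality. For a prescribed interception time, this holds for every inbound maneuver. For a free interception time, it holds for constant-velocity targets and certain accelerating ones, subject to an angle condition when the missile pushes over. No small-angle approximation, conjugate-point test, or convexity of the bound is needed. We are not aware of an earlier global sufficiency theorem for minimum-effort interception with a state-dependent acceleration bound. We also obtain the exact capture envelope and, for an exponential bound, the sharp number of saturated arcs. The two-switch structure of [4] survives in a push-over but can fail in a pull-up.

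Section II describes the model, and Section III reduces the problem to non-reversing commands. Section IV contains the optimality and switching results, and Section V concludes. Appendices A and B prove the inequality behind Theorem 1, Appendix C counts the saturated arcs, and Appendix D constructs the counterexample.

## II. Model Derivation

### A. Nonlinear Kinematics

Let $x$, $y$, and $\gamma$ be the missile's downrange position, altitude, and flight-path angle. Time is scaled so that the missile's speed is one. The motion satisfies

$$
\dot x=\cos\gamma,\qquad \dot y=\sin\gamma,\qquad \dot\gamma=-u,\qquad |u|\le\kappa(y) \tag{1}
$$

with $x(0)=y(0)=0$ and $\gamma(0)=\gamma_0$. The following assumptions hold throughout.

- **(A1)** The bound $\kappa$ is positive, continuous, and nonincreasing.
- **(A2)** The missile stays in a corridor $\gamma_{\min}\le\gamma\le\pi/2$, where $\gamma_{\min}>0$ is arbitrary.
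- **(A3)** The target path $(x_T(t),y_T(t))$ is known and continuously differentiable, and $y_T(0)>0$. Its velocity $b=(b_x,b_y)$ is always *inbound*, meaning that $b_x\le0$ and $b_y\le0$.

The target may be stationary, slower than the missile, or faster. The nonexistence result in [7] shows that some restriction such as (A2) is needed.

### B. Altitude as the Independent Variable

Put $c=\cos\gamma$ and $s=\sqrt{1-c^2}$, and let a prime denote differentiation with respect to altitude. Equation (1) becomes

$$
c'=u,\qquad x'=c/s,\qquad t'=1/s,\qquad |u|\le\kappa(y) \tag{2}
$$

This change of variables is classical in atmospheric flight mechanics [12].

Fix $\bar y>y_T(0)$, and write the corridor as $c_{\min}\le c\le c_{\max}$. A *profile* is a Lipschitz function $c:[0,\bar y]\to[c_{\min},c_{\max}]$ with $c(0)=c_0\triangleq\cos\gamma_0$ and $|c'|\le\kappa$. The profiles form a convex set. The constant profile is also denoted by $c_0$.

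## III. Guidance Problem Formulation and Order Reduction

For each profile, the equation $y=y_T(t(y))$ has exactly one root $y_f\in(0,\bar y)$. Values at this altitude carry the subscript $f$. Define the signed miss and the effort by

$$
Z[c]=x_f-x_T(t_f),\qquad J[c]=\frac12\int_0^{t_f}u^2\,dt=\int_0^{y_f}\frac{u^2}{2s}\,dy \tag{3}
$$

The problem is to minimize $J$ subject to $Z=0$. The interception time and the terminal angle are free. Profiles that agree up to $y_f$ describe the same trajectory, so an intercepting profile will be taken constant above $y_f$.

### A. A Comparison Principle

**Lemma 1.** *If two profiles satisfy $c\le\tilde c$, then $Z[c]\le Z[\tilde c]$. Equality holds only if they describe the same trajectory.*

*Proof.* A variation $\eta$ of $c$ gives $\delta x(y)=\int_0^y s^{-3}\eta$ and $\delta t(y)=\int_0^y cs^{-3}\eta$. Let $b$ be the target velocity at $t_f$. By the implicit function theorem, $Z$ is continuously differentiable, with $\delta t_f=s_f\,\delta t(y_f)/(s_f-b_y)$ and $\delta y_f=b_y\,\delta t_f$. Hence

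$$
\delta Z=\int_0^{y_f}\frac{1-qc}{s^3}\,\eta\,dy,\qquad q\triangleq\frac{s_fb_x-c_fb_y}{s_f-b_y} \tag{4}
$$

The number $q$ is a convex combination of $b_x$ and $c_f$. Thus $q\le c_f<1$, and the kernel in Eq. (4) is positive. Integrating along the segment from $c$ to $\tilde c$ proves both claims. ∎

### B. The Capture Envelope

Every profile lies between

$$
c_-(y)=\max\Big\{c_{\min},\,c_0-\int_0^y\kappa\Big\},\qquad c_+(y)=\min\Big\{c_{\max},\,c_0+\int_0^y\kappa\Big\} \tag{5}
$$

**Proposition 1.** *Under (A1)–(A3), interception is possible if and only if $Z[c_-]\le0\le Z[c_+]$. In that case, a minimum-effort interception exists.*

*Proof.* Necessity follows from Lemma 1. Sufficiency follows from the continuity of $Z$ along the segment from $c_-$ to $c_+$.

Minimizing $J$ is equivalent to minimizing $\bar J=\int_0^{\bar y}u^2/(2s)\,dy$, because a profile can be held constant above $y_f$. The set of profiles with $Z=0$ is compact under uniform convergence, and $\bar J$ is lower semicontinuous on it. ∎

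If $Z[c_+]=0$ or $Z[c_-]=0$, Lemma 1 shows that the corresponding extreme trajectory is the only interception. If $Z[c_0]=0$, straight flight is optimal.

### C. Reduction to Non-Reversing Commands

We call the engagement a *push-over* if $Z[c_0]<0$ and a *pull-up* if $Z[c_0]>0$. In a pull-up, we replace $x$, $x_T$, $c$, and $u$ by their negatives. Equations (2)–(5) and Lemma 1 keep their form, and $Z[c_0]<0$ in both cases. From now on,

$$
\begin{aligned}
\text{push-over:}&\quad 0\le c\le\cos\gamma_{\min}, && b_x\le0, && q\le c_f\\
\text{pull-up:}&\quad -\cos\gamma_{\min}\le c\le0, && b_x\ge0, && q\ge c_f
\end{aligned} \tag{6}
$$

In both cases, $b_y\le0$ and $1-qc>0$ throughout the corridor.

For $k\in[c_0,c_{\max}]$, define the nondecreasing profile

$$
c^{[k]}(y)=\min\Big\{k,\ \max_{r\le y}c(r)\Big\} \tag{7}
$$

Its value lies between $c(y)$ and $k$. At almost every altitude, either its derivative vanishes, or both its value and its derivative equal those of $c$. Therefore, on any interval $[0,y]$, it uses no more effort than $c$. It uses strictly less unless $c$ is nondecreasing there.

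**Lemma 2.** *If $Z[c]\ge0$, some nondecreasing profile intercepts with effort at most $J[c]$. The inequality is strict if $c$ is not nondecreasing on $[0,y_f]$.*

*Proof.* Hold $c$ constant above $y_f$. The miss of $c^{[k]}$ is continuous in $k$. It is negative at $k=c_0$ and, by Lemma 1, nonnegative at $k=c_{\max}$. Choose $k$ at which it vanishes. ∎

## IV. Bounded Optimal Guidance with Nonlinear Kinematics

### A. Optimal Controller Derivation

Given an intercepting profile and a multiplier $\lambda>0$, put $h=\lambda q$ and

$$
U(c)=\frac{\lambda c-h}{s},\qquad \mathcal H(c,p,y)=U(c)+\max_{|v|\le\kappa(y)}\Big(pv-\frac{v^2}{2s}\Big) \tag{8}
$$

Note that $U_c=(\lambda-hc)/s^3>0$ in the corridor.

We call an intercepting profile a *non-reversing extremal*, or simply an *extremal*, if there are $\lambda>0$, $y_e\in(0,y_f]$, and a continuous costate $p$ such that

$$
\begin{aligned}
&u=\min\{m,\kappa\},\qquad m\triangleq sp\\
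&p>0\quad\text{and}\quad p'=-\frac{\lambda-hc-cu^2/2}{s^3}\quad\text{on }[0,y_e)\\
&p=0\quad\text{on }[y_e,\bar y],\qquad y_e=y_f\ \text{ or }\ c_f=c_{\max}
\end{aligned} \tag{9}
$$

These are Pontryagin's conditions for a command of one sign. The function $m$ is the unsaturated command. The case $y_e<y_f$ describes a final straight segment on the edge of the corridor.

**Proposition 2.** *If $Z[c_0]<0<Z[c_+]$, every minimum-effort interception is an extremal.*

*Proof.* By Lemma 2, the optimal profile is nondecreasing. It minimizes $\bar J$ over the convex set $0\le u\le\kappa$, subject to $Z=0$ and $c(\bar y)\le c_{\max}$. The Fritz John multiplier rule on a closed convex set [13, Theorem 6.1.1] gives $\lambda_0\ge0$, $\omega\ge0$, and $\lambda$, not all zero, such that

$$
\lambda_0\,\delta\bar J-\lambda\,\delta Z+\omega\,\eta(\bar y)\ge0
$$

for every $\eta=\tilde c-c$ with $\tilde c(0)=c_0$ and $0\le\tilde c'\le\kappa$. Moreover, $\omega=0$ unless $c_f=c_{\max}$.

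Suppose that $\lambda_0=0$. Taking $\tilde c=c_0$ gives $\lambda>0$. Taking $\tilde c=c_+$, for which $\delta Z>0$ and $\omega\eta(\bar y)=0$, gives $\lambda\le0$. We may therefore set $\lambda_0=1$.

Define

$$
P(y)=-\omega+\int_y^{y_f}\frac{\lambda(1-qc)-cu^2/2}{s^3}\,dr
$$

Integration by parts shows that $u=\min\{sP_+,\kappa\}$ on $[0,y_f]$, where $P_+=\max\{P,0\}$.

If $\lambda\le0$, then $P'\ge-CP_+$ for some constant $C$. Since $P(y_f)\le0$, this forces $P\le0$ and $u\equiv0$, which is impossible. Hence $\lambda>0$, and $P'<0$ wherever $P\le0$. Thus $P$ has a single zero $y_e\in(0,y_f]$, and $y_e<y_f$ requires $\omega>0$. Take $p=P_+$. ∎

Along an extremal, let $\nu(y)=\mathcal H(c(y),p(y),y)$. With $b$ the target velocity at $t_f$, Eq. (4) yields

$$
\nu_f=U(c_f)=\lambda\,\frac{c_f-b_x}{s_f-b_y},\qquad h=\lambda b_x-\nu_fb_y \tag{10}
$$

On $[0,y_e)$, Eq. (9) gives

$$
-\dot m=-sm'=\frac{\lambda-hc+c\,(mu-u^2/2)}{s}=\lambda s+\nu c \tag{11}
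$$

**Remark 1.** Freezing the right-hand side of Eq. (11) makes $m$ proportional to the time-to-go, which is the structure of the zero-order law in [4].

### B. Global Optimality

**Theorem 1.** *Assume (A1)–(A3), and let $c$ be a non-reversing extremal.*

*(a) Every other admissible trajectory that intercepts the target at the same time uses strictly more effort.*

*(b) Suppose that the following conditions hold, in the original coordinates, on an interval containing all feasible interception times.*

- *In a pull-up, $x_T$ is concave and $y_T$ is convex.*
- *In a push-over, $x_T$ is convex, $y_T$ is concave, and*

$$
|\dot y_T|\,(\cos\gamma_f-\cos\gamma_0)\le\big(\cos\gamma_0+|\dot x_T|\big)\sin\gamma_f \tag{12}
$$

*Then $c$ is the unique global minimizer over all interception times.*

A constant-velocity target meets the convexity requirements in both cases. Condition (12) holds whenever $|\dot y_T|\le|\dot x_T|\tan\gamma_f$, that is, whenever the missile arrives climbing at least as steeply as the target descends.

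The theorem rests on the following inequality. Consider a second profile $\tilde c$, stopped at an altitude $\tilde y_f\in(0,\bar y]$; it need not intercept. Let $\Delta x$, $\Delta y$, $\Delta t$, and $\Delta J$ be its terminal coordinates, time, and effort minus those of the extremal.

**Proposition 3.** *Let $c$ be an extremal, and let $\tilde c$ be nondecreasing. Assume one of the following:*

*(i) $\Delta y=\Delta t=0$.*

*(ii) $(\Delta x,\Delta y)=b\,\Delta t$ for an inbound velocity $b$ which, in a push-over, satisfies $|b_y|(c_f-c_0)\le s_f(c_0+|b_x|)$.*

*Then*

$$
\Delta J\ge\lambda\,\Delta x-\nu_f\,\Delta y-h\,\Delta t \tag{13}
$$

*with equality only if $\tilde c=c$ on $[0,\min\{y_f,\tilde y_f\}]$. In a pull-up with $\Delta y=0$, the same conclusion holds for every profile $\tilde c$.*

Appendices A and B prove this proposition for the push-over and the pull-up, respectively.

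*Proof of Theorem 1.* (a) Let $\tilde c$ intercept at time $t_f$, so that $\Delta x=\Delta y=\Delta t=0$. Proposition 3 settles the claim unless the engagement is a push-over and $\tilde c$ is not nondecreasing.

In that case, consider $\tilde c^{[k]}$. It reaches the altitude $y_f$ before $t_f$ when $k=c_0$, and no earlier than $t_f$ when $k=c_{\max}$. Choose $k>c_0\ge0$ for which it arrives at $t_f$, and let $\hat x$ be its downrange position then.

The function $(kc-1)/s$ has derivative $(k-c)/s^3$, so it increases as $c$ moves toward $k$. Integrating it along $\tilde c^{[k]}$ and along $\tilde c$ gives $k\hat x-t_f\ge kx_f-t_f$. Hence $\hat x\ge x_f$. By Eq. (13), the effort of $\tilde c^{[k]}$ up to $y_f$ is at least $J[c]$. The effort of $\tilde c$ is strictly larger.

(b) By Lemma 2, it suffices to consider a different nondecreasing interception, with time $\tilde t_f$. Let $b$ be the mean target velocity between $t_f$ and $\tilde t_f$, or the velocity at $t_f$ if the times coincide. It satisfies hypothesis (ii), because condition (12) is affine on the cone of inbound velocities.

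The right-hand side of Eq. (13) equals $e(\tilde t_f)-e(t_f)$, where

$$
e(t)=\lambda x_T(t)-\nu_fy_T(t)-ht
$$

By Eq. (10), $\dot e(t_f)=0$. Moreover, $\nu_f\ge0$ in a push-over and $\nu_f\le0$ in a pull-up, so the hypotheses make $e$ convex. Therefore $e(\tilde t_f)\ge e(t_f)$. The trajectories differ, so Eq. (13) is strict and $\Delta J>0$. ∎

**Corollary 1.** *Assume (A1)–(A3) and $Z[c_0]<0<Z[c_+]$, and let the target have constant velocity. If the engagement is a pull-up, or if $|b_y|\le|b_x|\tan\gamma_{\min}$, there is exactly one non-reversing extremal, and it is the unique optimal interception. This includes all stationary and level inbound constant-velocity targets.*

*Proof.* Propositions 1 and 2 provide an extremal, and Theorem 1(b) applies to every extremal. ∎

**Remark 2.** If $y_e=y_f$, the conditions in Eq. (9) do not involve $\gamma_{\min}$. Theorem 1(a), and Theorem 1(b) for a constant-velocity target, then compare the extremal with all trajectories satisfying $0<\gamma\le\pi/2$.

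### C. The Switching Altitudes

Let S denote a saturated arc and U an unsaturated one, listed from launch to interception.

**Theorem 2.** *Assume (A2) and (A3), and let $\kappa(y)=Ae^{-\beta y}$ with $A,\beta>0$. Every push-over extremal has the form U–S–U, and every pull-up extremal has the form S–U–S–U, where any arc except the last may be absent. Both full sequences occur. The second occurs for the unique optimal interception of a stationary target.*

The proof is in Appendix C. The theorem places no condition on the target maneuver beyond (A3). It shows that the exact optimum can switch three times, whereas the linearized optimum in [4] switches at most twice.

### D. The Need for an Angle Condition

For a level target, condition (12) always holds. For a descending target it cannot be dropped, however shallow the descent.

**Proposition 4.** *For every constant inbound target velocity with $b_y<0$, there is a push-over engagement with an exponential bound in which a U–S–U extremal is not a global minimizer.*

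The construction is in Appendix D. By Theorem 1(a), the cheaper interception takes place at a different time. We do not claim that condition (12) is necessary for an individual extremal to be optimal.

## V. Conclusions

Planar minimum-effort interception was analyzed with exact kinematics and a nonincreasing altitude-dependent bound, for a constant-speed, zero-order climbing missile and a known inbound target. Two trajectories determine the capture envelope, and optimal commands do not reverse. A non-reversing extremal is always the unique optimum for its interception time. Under the conditions of Theorem 1(b), it is the unique optimum over all times, so solving the necessary conditions certifies global optimality. For an exponential bound, the sharp switch count is two in a push-over and three in a pull-up. Autopilot lag, speed variation, and unknown target maneuvers are outside the scope of these results.

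## Appendix A. Proof of Proposition 3 for a Push-Over

The following notation is shared with Appendix B. Let $L=u^2/(2s)-U(c)$ and $\mathcal L(y)=\int_0^yL$. Tildes denote the same quantities for $\tilde c$, formed with the same $U$. Equation (13) is equivalent to

$$
G\triangleq\tilde{\mathcal L}(\tilde y_f)-\mathcal L(y_f)+\nu_f\,\Delta y\ge0 \tag{A1}
$$

For every number $P$, the definition of $\mathcal H$ gives

$$
\tilde L(z)-P\tilde u(z)\ge-\mathcal H(\tilde c(z),P,z),\qquad L-pu=-\nu \tag{A2}
$$

Unless an argument is shown, quantities without tildes are evaluated at the extremal's altitude $y$, and quantities with tildes at the competitor's altitude $z$. Put $v=\min\{m(y),\kappa(z)\}$. Since $\kappa$ is nonincreasing,

$$
(z-y)(u-v)\ge0 \tag{A3}
$$

The proof compares the early parts of the two trajectories at equal flight-path angles, in the spirit of Born's argument, and the late parts at equal time rates.

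### A. Comparison at Equal Flight-Path Angles

For fixed $z$ and $y<y_e$, Eq. (9) gives

$$
\frac{\partial}{\partial y}\mathcal H(c(y),p(y),z)=\frac{(u-v)(\lambda-hc+cuv/2)}{s^3}
$$

The derivative vanishes for $y>y_e$. The second factor in the numerator is positive because $c\ge0$. By Eq. (A3), the function is largest at $y=z$:

$$
\mathcal H(c(y),p(y),z)\le\nu(z)\qquad\text{for all }y,z \tag{A4}
$$

Taking $y=y_f$ shows that $\nu\ge\nu_f$. Also, $\nu=\nu_f$ above $y_e$.

The profile $c$ is strictly increasing on $[0,y_e]$. Define $\Pi$ on $[c_0,c_f]$ by $\Pi(c_0)=0$ and $\Pi_c(c(y))=p(y)$, and put $N(z)=\int_0^z\nu$. By Eq. (A2), $\Pi(c(y))=\mathcal L(y)+N(y)$. We claim that

$$
F(z)\triangleq\tilde{\mathcal L}(z)+N(z)-\Pi(\tilde c(z))\ge0\qquad\text{whenever }\tilde c(z)\le c_f \tag{A5}
$$

Indeed, $F(0)=0$. Choosing $y$ with $c(y)=\tilde c(z)$ and applying Eqs. (A2) and (A4) gives $F'=\tilde L-p(y)\tilde u+\nu(z)\ge0$.

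If $F(z)=0$, equality holds in Eq. (A2) almost everywhere on $[0,z]$. Then $\tilde c'=\min\{M(\tilde c),\kappa\}$ there, where $M(c(y))=m(y)$. The extremal solves the same equation, and $M$ is nonincreasing by Eq. (11). Hence $(\tilde c-c)^2$ is nonincreasing, and $\tilde c=c$ on $[0,z]$.

### B. Comparison at Equal Time Rates

For $y\le y_f$ with $c(y)>0$, define

$$
\mathcal D(y,z)=\tilde{\mathcal L}(z)+N(z)-\Pi(c(y))-m\,\frac{s-\tilde s}{c}
$$

When $\tilde c(z)=c(y)$, this equals $F(z)$. The properties of $\nu$ also give

$$
\mathcal D(y_f,\tilde y_f)=\tilde{\mathcal L}(\tilde y_f)-\mathcal L(y_f)+\int_{y_f}^{\tilde y_f}\nu\ \le\ G \tag{A6}
$$

With $\rho=\tilde c/c$, differentiation yields

$$
\mathcal D_y=\frac{s-\tilde s}{c}\Big(\frac{mu}{c}-m'\Big),\qquad
\mathcal D_z=\frac{\tilde u^2/2-\rho m\tilde u}{\tilde s}-U(\tilde c)+\nu(z) \tag{A7}
$$

Let $\mathcal K(\mu,z)=\max_{|w|\le\kappa(z)}(\mu w-w^2/2)$, and abbreviate $K=\mathcal K(m,y)$ and $\hat K=\mathcal K(m,z)$. Then $h=\lambda c-\nu s+K$, and Eq. (A4) reads $\nu(z)\ge\nu+(\hat K-K)/s$. Together with Eq. (11), these relations give

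$$
\begin{aligned}
s\mathcal D_y&\ge\frac{s-\tilde s}{c}\Big(\lambda s+\nu c+\frac{smu}{c}\Big)\\
\tilde s\mathcal D_z&\ge-\mathcal K(\rho m,z)+\lambda(c-\tilde c)-\nu(s-\tilde s)+K+(\hat K-K)\frac{\tilde s}{s}
\end{aligned}
$$

The first relation is an equality for $y<y_e$. For $y_e<y\le y_f$, its left-hand side is zero and its right-hand side is nonpositive, because $\tilde c\le c=c_{\max}$.

The function $\mathcal K(\mu,z)$ is concave in $\mu^2$, with derivative $\min\{\mu,\kappa(z)\}/(2\mu)$ for $\mu>0$. Thus

$$
\mathcal K(\rho m,z)\le\hat K+\tfrac12mv(\rho^2-1)
$$

In addition, $s(s-\tilde s)\ge(s^2-\tilde s^2)/2=c^2(\rho^2-1)/2$. Adding the two derivative bounds, we obtain

$$
s\mathcal D_y+\tilde s\mathcal D_z\ge\frac{\lambda(1-c\tilde c-s\tilde s)}{c}+(K-\hat K)\Big(1-\frac{\tilde s}{s}\Big)+\frac{m}{2}(u-v)(\rho^2-1) \tag{A8}
$$

The first term is positive if $\tilde c\ne c$. The other two are nonnegative if $(z-y)(\tilde c-c)\ge0$.

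Now start from a pair $(y_1,z_1)$ with

$$
\sigma\triangleq\operatorname{sign}[\tilde c(z_1)-c(y_1)]\ne0,\qquad \sigma(z_1-y_1)\ge0
$$

and run both trajectories backward in time at unit rate. Until their angles coincide, $\sigma(s-\tilde s)>0$, so $\sigma(z-y)$ increases. By Eq. (A8), $\mathcal D$ strictly decreases in backward time. If the angles do coincide, Eq. (A5) therefore gives $\mathcal D(y_1,z_1)>0$.

This also holds if they first coincide at $y=0$ with $c_0=0$. Indeed, $u(0)>0$, so $(s-\tilde s)/c=(\tilde c^2-c^2)/[c(s+\tilde s)]$ tends to zero there.

Suppose instead that one trajectory reaches launch without the angles coinciding. It must be the one with the smaller cosine. The other then has both the longer flight time and the larger value of

$$
\Omega\triangleq\int(c-c_0)\,dt=x-c_0t
$$

We conclude that $\mathcal D(y_1,z_1)>0$ whenever

$$
\sigma\,[\tilde t(z_1)-t(y_1)]\le0\qquad\text{or}\qquad\sigma\,[\tilde\Omega(z_1)-\Omega(y_1)]\le0 \tag{A9}
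$$

### C. Joining the Two Comparisons

If $\tilde c_f=c_f$, Eqs. (A5) and (A6) prove the proposition, including its equality statement. Otherwise, there are three cases, each of which gives $G>0$.

*Case 1: $(\tilde c_f-c_f)\Delta t\le0$.* This case includes hypothesis (i). We have $(\tilde c_f-c_f)\Delta y\ge0$, so the first alternative in Eq. (A9) applies at $(y_f,\tilde y_f)$.

*Case 2: $\tilde c_f>c_f$ and $\Delta t>0$.* Here $\tilde y_f\le y_f$. Along $z=\tilde y_f$, Eqs. (11) and (A7) give $\mathcal D_y\ge0$. Thus $\mathcal D(y_f,\tilde y_f)\ge\mathcal D(\tilde y_f,\tilde y_f)$. At the latter pair $\sigma=1$, and

$$
\begin{aligned}
\tilde\Omega(\tilde y_f)-\Omega(\tilde y_f)&=\Delta x-c_0\Delta t+\int_{\tilde y_f}^{y_f}\frac{c-c_0}{s}\,dy\\
&\le\Delta t\Big[|b_y|\frac{c_f-c_0}{s_f}-c_0-|b_x|\Big]\le0
\end{aligned}
$$

The second alternative in Eq. (A9) applies.

*Case 3: $\tilde c_f<c_f$ and $\Delta t<0$.* Here $\tilde y_f\ge y_f$. Along $y=y_f$, Eq. (A7) gives $\mathcal D_z\ge U(c_f)-U(\tilde c)\ge0$. Thus $\mathcal D(y_f,\tilde y_f)\ge\mathcal D(y_f,y_f)$. At the latter pair $\sigma=-1$, and

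$$
\begin{aligned}
\tilde\Omega(y_f)-\Omega(y_f)&=\Delta x-c_0\Delta t-\int_{y_f}^{\tilde y_f}\frac{\tilde c-c_0}{\tilde s}\,dz\\
&\ge|\Delta t|\Big[c_0+|b_x|-|b_y|\frac{c_f-c_0}{s_f}\Big]\ge0
\end{aligned}
$$

The second alternative applies again. ∎

## Appendix B. Proof of Proposition 3 for a Pull-Up

Now $c\le0$, so the proof of Eq. (A4) no longer applies. We use instead a tangent inequality for the maximized Hamiltonian, as in Arrow's sufficiency condition [14], and extend the argument to unequal terminal altitudes. By Eq. (9), $p$ is nonincreasing.

### A. A Tangent Inequality

For $c\le\min\{q,0\}$,

$$
U_{cc}=\lambda\,\frac{3c-q(1+2c^2)}{s^5}\le\frac{2\lambda c}{s^3}\le0
$$

If $q<0$ and $q\le k\le0$, then

$$
U_c(k)\le\frac{\lambda}{\sqrt{1-k^2}}\le\frac{\lambda}{\sqrt{1-q^2}}=U_c(q)
$$

Along the extremal, $c(y)\le c_f\le\min\{q,0\}$. Hence, throughout the corridor, $U$ lies below its tangent at $c(y)$. It lies strictly below away from $c(y)$, since $U$ is analytic and not affine.

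The second term of $\mathcal H$ in Eq. (8) is concave in $c$, because $v^2/s$ is jointly convex in $(c,v)$. For $y<y_e$,

$$
-p'(y)-\mathcal H_c(c(y),p(y),z)=\frac{|c|(u^2-v^2)}{2s^3}
$$

By Eq. (A3), every corridor value $k$ with $(z-y)(k-c(y))\ge0$ therefore satisfies

$$
\mathcal H(k,p(y),z)\le\mathcal H(c(y),p(y),z)-p'(y)\,[k-c(y)] \tag{B1}
$$

strictly if $k\ne c(y)$. For $y>y_e$, this reduces to $U(k)\le U(c_f)$ and holds when $k\le c_f$. That restriction is automatic for $y_e<y\le y_f$.

### B. Comparison at a Fixed Altitude Offset

Define

$$
\mathcal E(y,z)=\tilde{\mathcal L}(z)-\mathcal L(z)-p(z)[c(y)-c(z)]-p(y)[\tilde c(z)-c(y)]
$$

We first show that $G\ge\mathcal E(y_f,\tilde y_f)$. The function $R(z)=\mathcal L(z)+p(z)[c_f-c(z)]+\nu_fz$ is constant above $y_e$. By Eq. (B1) with $y=z$,

$$
R'\le U(c_f)-\mathcal H(c_f,p(z),z)\le0
$$

Consequently, $G-\mathcal E(y_f,\tilde y_f)=R(\tilde y_f)-R(y_f)\ge0$.

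Next, suppose that $(z-y)[\tilde c(z)-c(y)]\ge0$, and that either $y\le y_f$ or $\tilde c(z)\le c_f$. Equation (A2) gives, almost everywhere along a line of constant $z-y$,

$$
\begin{aligned}
\mathcal E_y+\mathcal E_z\ge{}&-\mathcal H(\tilde c(z),p(y),z)-p'(y)[\tilde c(z)-c(y)]\\
&+\nu(z)-p'(z)[c(y)-c(z)]\\
&-[p(z)-p(y)]\,u(y)
\end{aligned}
$$

By Eq. (B1), the first line on the right is at least $-\mathcal H(c(y),p(y),z)$, and the second is at least $\mathcal H(c(y),p(z),z)$. The Hamiltonian is convex in $p$, with $\mathcal H_p(c(y),p(y),z)=v$. Thus

$$
\mathcal E_y+\mathcal E_z\ge[p(z)-p(y)]\,[v-u(y)]\ge0 \tag{B2}
$$

where the last step uses Eq. (A3). The left-hand side is strictly positive where $\tilde c(z)\ne c(y)$.

Integrating along the diagonal from the origin gives

$$
\mathcal E(z,z)\ge0 \tag{B3}
$$

provided that $z\le y_f$ or $\tilde c\le c_f$ on $[0,z]$. Equality requires $\tilde c=c$ on $[0,z]$. This proves the proposition for $\Delta y=0$ without any monotonicity of $\tilde c$.

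### C. Unequal Terminal Altitudes

Let $\Delta y\ne0$, so that hypothesis (ii) holds. Directly from the definition,

$$
\mathcal E(y,z)=\mathcal E(z,z)+[p(z)-p(y)]\,[\tilde c(z)-c(y)] \tag{B4}
$$

If $(\tilde c_f-c_f)\Delta y\le0$, then Eq. (B3) applies at $\tilde y_f$, and the last term in Eq. (B4) is nonnegative at $(y_f,\tilde y_f)$. This proves the claim in that case.

Suppose that $(\tilde c_f-c_f)\Delta y>0$, and move backward from $(y_f,\tilde y_f)$ along $z-y=\Delta y$. At the first pair with $\tilde c(z)=c(y)$, Eqs. (B3) and (B4) give $\mathcal E\ge0$. Equation (B2) then gives $G>0$.

It remains to show that such a pair exists. Put

$$
q_0=\frac{s_0b_x-c_0b_y}{s_0-b_y},\qquad W(c)=\frac{c-q_0}{s}-\frac{c_0-q_0}{s_0}
$$

Since $q_0\ge c_0$, the function $W$ is strictly increasing in the corridor. It vanishes at $c_0$, so it is nonnegative along both profiles. Moreover,

$$
\int_0^{\tilde y_f}W(\tilde c)\,dz-\int_0^{y_f}W(c)\,dy=\Delta x-q_0\Delta t-\frac{c_0-q_0}{s_0}\,\Delta y=0
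$$

If no pair existed, the profile with the higher terminal altitude would have the strictly larger cosine throughout the shifted overlap. Its integral of $W$ would be strictly larger, a contradiction. ∎

## Appendix C. The Number of Saturated Arcs

Scale lengths and times so that $\beta=1$. Saturation is impossible at and above $y_e$. On $[0,y_e)$, define

$$
\Xi=s^2u-\tfrac12cu^2-\lambda+hc,\qquad \zeta=c+u
$$

Equations (9) and (11) give, almost everywhere,

$$
\begin{aligned}
m<\kappa:&\qquad \Big(\log\frac m\kappa\Big)'=\frac{\Xi}{s^2u}, &&\zeta'=\frac{\Xi}{s^2}\\
m\ge\kappa:&\qquad \Big(\frac{m-\kappa}{s}\Big)'=\frac{\Xi}{s^3}, &&\zeta'=0
\end{aligned} \tag{C1}
$$

Let $\ell$ equal $\log(m/\kappa)$ in the first case and $(m-\kappa)/s$ in the second. It is locally Lipschitz, its derivative has the sign of $\Xi$, and saturation means $\ell\ge0$.

As a function of $(c,\zeta)$,

$$
\Xi=\tfrac12c^3-c\big(\tfrac12\zeta^2+1-h\big)+\zeta-\lambda
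$$

Since $|\zeta'|\le|\Xi|/s^2$, at each zero of $\Xi$ the derivative $\zeta'$ exists and vanishes. At such a point, $\Xi'=u\,\Xi_c$.

### A. Push-Over

Direct substitution gives

$$
(1-c)\,\Xi_c+\Xi=h-\lambda-\tfrac12(u-1+c)^2-(1-c)^2\big(\tfrac12+c\big) \tag{C2}
$$

The right-hand side is negative, because $q<1$ and $c\ge0$. Thus $\Xi'<0$ at every zero, so $\Xi$ changes sign at most once, from positive to negative. The set $\{\ell\ge0\}$ is therefore empty or an interval. Appendix D constructs an extremal with all three arcs.

### B. Pull-Up

We claim that $\{\Xi\ge0\}$ is empty or an interval. Otherwise, there are zeros $y_a<y_b$ with $\Xi<0$ between them. Then $c_b>c_a$, $\zeta_b\le\zeta_a$, and $\Xi_c(c_a,\zeta_a)\le0$.

Since $\Xi_{cc}=3c$, the function $\Xi$ is strictly concave in $c$ for $c\le0$. Hence $\Xi(c_b,\zeta_a)<0$. For $\zeta\ge c_b$, we have $\Xi_\zeta(c_b,\zeta)=1-c_b\zeta>0$. Therefore $\Xi(c_b,\zeta_b)<0$, a contradiction.

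It follows that $\ell$ is first decreasing, then nondecreasing, and then decreasing, where any stage may be absent. There are at most two saturated intervals. If there are two, the first begins at launch.

To attain this number, take $h=0$ and $\lambda=0.0975$. Solve the state and costate equations through a point with $c=-0.9$ and $m=\kappa=0.3$. At this point $\Xi=0$ and $\Xi_c=0.035>0$, so $\ell$ has a strict local minimum equal to zero. Place the launch slightly below the point, and choose a corridor that contains the launch angle in its interior.

Now decrease $m$ at the point slightly. By continuous dependence, $\ell$ is positive at launch, negative at the point, and positive again above it. Above the point, $c\le-0.9+\int\kappa\le-0.6$ and $p'\le-\lambda$, so $p$ reaches zero inside the corridor. Place a stationary target there, for which $q=0$ as required. The trajectory is an S–U–S–U extremal, and Theorem 1(b) makes it the unique optimum. ∎

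## Appendix D. An Extremal That Is Not Globally Optimal

### A. Construction

Fix $b_x\le0$ and $b_y<0$, and take $\beta=1$ and $c_0=0$. For small $\alpha>0$, define

$$
c_1=\cos\alpha,\qquad a=\frac{\sqrt{\sin\alpha}}{1-\cos\alpha},\qquad \cot\frac{\gamma_2}{2}=\cot\frac\alpha2+a,\qquad c_2=\cos\gamma_2
$$

Then $a\sim2\alpha^{-3/2}$ and $\gamma_2\sim2/a$. For $\gamma_f\in(0,\gamma_2)$, take $q$ from Eq. (4) and specify three arcs by

$$
u=\begin{cases}\sqrt{2s\,[\nu_1-U(c)]}, & 0\le c\le c_1\\ 1-c, & c_1\le c\le c_2\\ \sqrt{2s\,[\nu_f-U(c)]}, & c_2\le c\le c_f\end{cases}
$$

Continuity at $c_2$ determines $\lambda>0$, and continuity at $c_1$ determines $\nu_1$. The outer arcs satisfy the costate equation with $m=u$. The middle arc satisfies $u'=-u$, so we can choose $A$ to make $u=\kappa$ on it. Its duration is $a$.

As $\gamma_f\to0$, we have $q\to1$, and Eq. (10) shows that $\lambda$ tends to a limit of order $\gamma_2^3$. In this limit, on the middle arc,

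$$
\Xi=u\big[\tfrac12u(3-u)-\lambda\big]>0
$$

because $u\ge1-c_2\sim\gamma_2^2/2$. As $\gamma_f\to\gamma_2$, we have $\lambda\to\infty$, and $\Xi<0$ on that arc. Choose $\gamma_f$ so that $\int\Xi s^{-3}\,dy=0$ over the middle arc. By the second line of Eq. (C1), the costate integrated along it then satisfies $m=\kappa$ at both ends.

The identities in Eqs. (C1) and (C2) hold on the three arcs. Hence $\Xi$ has exactly one zero, inside the middle arc, where it changes from positive to negative. It follows that $m\ge\kappa$ on the middle arc and $m<\kappa$ outside it.

Choose $\gamma_{\min}<\gamma_f$, and let a target with velocity $b$ pass through the endpoint at the arrival time. The trajectory is a U–S–U extremal.

### B. The Limit of Small $\alpha$

Equations (11) and (A4) give $-\dot m\ge\nu_fc_1$ on the middle arc. Thus $a\nu_fc_1\le1-c_1$, and $a^2\nu_f\le\sqrt{\sin\alpha}/c_1\to0$. By Eq. (10), $\lambda$ and $h$ are $O(\nu_f)$. Since $-h\le U\le\nu_f$ along the extremal and $\nu_1=U(c_1)+1/(2a^2)$, the first arc satisfies, uniformly,

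$$
au=(1+o(1))\sqrt s
$$

On the last arc, $-\dot u=(1+o(1))\nu_f$ uniformly. At its start, $\Xi<0$ gives $-\dot u>u\sin\gamma_2$. Its duration is therefore at most $(1+o(1))/\sin\gamma_2$, which is less than $a$ for small $\alpha$.

Divide all lengths and times by $a$. The first arc converges to the turn $u=\sqrt s$ from vertical to horizontal. This turn has range $2$, and its duration, height, and effort are, respectively,

$$
t_*=\int_0^{\pi/2}\frac{d\gamma}{\sqrt{\sin\gamma}},\qquad d=\int_0^{\pi/2}\sqrt{\sin\gamma}\,d\gamma,\qquad \frac d2
$$

Along a subsequence, the total duration of the other two arcs tends to some $\tau\in[1,2]$. The targets then converge to the target with velocity $b$ that passes through $(2+\tau,d)$ at time $t_*+\tau$. The efforts of the extremals have lower limit at least $d/2$.

The rescaled bound is $\sqrt{\sin\alpha}\,e^{-a(y-y_1)}$, where $y_1\to d$ is the altitude at which saturation begins. It tends to infinity uniformly on $[0,d-\delta]$ for each $\delta>0$.

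### C. A Cheaper Interception

Let $w(c)=\int_0^c(1-k^2)^{-1/4}\,dk$. Then $w(1)=d$, the effort is $\frac12\int(w')^2\,dy$, and the limiting turn is $w=y$. Fix a smooth nonzero function $\varphi\ge0$ supported in $(0,d/2)$. For small $\delta>0$, consider the profile

$$
w(y)=\min\{y+\delta^{3/5}\varphi(y),\ d-\delta\}
$$

Its effort is $(d-\delta)/2+O(\delta^{6/5})$, which is less than $d/2$.

This profile stops turning at altitude $d-\delta$, at time $t_*+o(1)$, and then flies straight at a positive angle of order $\delta^{2/3}$. Since $b_y<0$, it meets the altitude of the limiting target at time $t_*+\tau+O(\delta^{2/3})$. At that time,

$$
t-x_T=t_*-2+O(\delta^{2/3})
$$

For the missile, $t-x=\int\tan(\gamma/2)\,dy$, which equals $t_*-2$ along the limiting turn. The perturbation $\varphi$ lowers this integral by at least $C\delta^{3/5}$ for some $C>0$, while the straight segment adds only $O(\delta^{4/3})$. Therefore

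$$
Z=(t-x_T)-(t-x)\ge C\delta^{3/5}-O(\delta^{2/3})>0
$$

Fix such a $\delta$. For all sufficiently small $\alpha$ in the subsequence, this profile respects both the acceleration bound and the corridor, has $Z>0$, and uses less effort than the extremal. Lemma 2 converts it into an interception with no greater effort. ∎

## References

[1] Rusnak, I., and Meir, L., "Optimal Guidance for Acceleration Constrained Missile and Maneuvering Target," *IEEE Transactions on Aerospace and Electronic Systems*, Vol. 26, No. 4, 1990.

[2] Ben-Asher, J. Z., Farber, N., and Levinson, S., "New Proportional Navigation Law for Ground-to-Air Systems," *Journal of Guidance, Control, and Dynamics*, Vol. 26, No. 5, 2003.

[3] Taub, I., and Shima, T., "Intercept Angle Missile Guidance Under Time Varying Acceleration Bounds," *Journal of Guidance, Control, and Dynamics*, Vol. 36, No. 3, 2013.

[4] Nahum, O., and Shaferman, V., "Optimal Ground-to-Air Interception with Time-Varying Acceleration Bounds," arXiv:2606.15105, 2026.

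[5] Azaryahu, Y., and Shaferman, V., "Optimal Guidance with Terminal Intercept-Angle Constraints and Acceleration Bounds," arXiv:2609.28381, 2026.

[6] Guelman, M., and Shinar, J., "Optimal Guidance Law in the Plane," *Journal of Guidance, Control, and Dynamics*, Vol. 7, No. 4, 1984.

[7] Chen, Z., and Shima, T., "Nonlinear Optimal Guidance for Intercepting a Stationary Target," *Journal of Guidance, Control, and Dynamics*, Vol. 42, No. 11, 2019. doi:10.2514/1.G004341.

[8] Wang, H., and Chen, Z., "Nonlinear Optimal Guidance for Intercepting Moving Targets," arXiv:2504.07430, 2025.

[9] Hérissé, B., and Pepy, R., "Shortest Paths for the Dubins' Vehicle in Heterogeneous Environments," *IEEE Conference on Decision and Control*, 2013.

[10] Miura, T., "Elastic Curves and Phase Transitions," *Mathematische Annalen*, Vol. 376, 2020. arXiv:1710.05890.

[11] Miura, T., and Wheeler, G., "Uniqueness and Minimality of Euler's Elastica with Monotone Curvature," arXiv:2402.12771, 2024.

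[12] Eggers, A. J., Allen, H. J., and Neice, S. E., "A Comparative Analysis of the Performance of Long-Range Hypervelocity Vehicles," NACA Report 1382, 1958.

[13] Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[14] Seierstad, A., and Sydsæter, K., "Sufficient Conditions in Optimal Control Theory," *International Economic Review*, Vol. 18, No. 2, 1977.
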